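# Sharp Localization Limits in Blind Two-Dimensional Super-Resolution Below the Degrees-of-Freedom Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many sources can be located in blind two-dimensional (2D) super-resolution. One record of $L$ samples contains about $R$ time-delayed and frequency-shifted unknown waveforms from a known $K$-dimensional subspace. Existing guarantees require $L\gtrsim RK$, the number of unknowns. We assume that $\log^{14}L\le K=o(L)$, that $R\to\infty$ with $R\le L$, and that the shifts are separated by a diverging number of resolution cells. For noise-free sources of asymptotically equal energy, we prove that locating almost all shifts has a sharp threshold at
$$L=R\sqrt{2K\log(L^2/R)}.$$
Above it, a polynomial-time estimator succeeds for a Gaussian subspace and arbitrary fixed waveform coefficients. Below it, no subspace and no estimator has asymptotically smaller worst-case risk than the empty list. We also find the sharp minimax thresholds for noisy data and for locating all shifts. Under a polylogarithmic separation, we obtain the minimax accuracy, over a stated range of signal strengths, for an isolated cluster of nearly orthogonal waveforms with no separation inside the cluster. Under the same separation and for prime $L$, we give an algorithm that, a constant factor above the threshold, coarsely locates noise-free sources in $\widetilde O(L+KR^2)$ operations after preprocessing the subspace.

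## I. Introduction

Super-resolution estimates continuous source parameters from band-limited data. For a known waveform, convex programs recover separated sources in one dimension [3] and in the delay-Doppler plane [4]. In the blind problem the waveforms are also unknown, and they are usually assumed to lie in a known subspace of dimension $K$ [5]–[8].

Suliman and Dai introduced the blind 2D problem in [2] and studied its noisy version in [1]. Both papers assume a random subspace, random waveform coefficients, and $L\gtrsim RK$ samples, up to logarithmic factors, for $R$ sources. The first direction left open in [1] is to bound the localization error. Another is to reduce the $O(L^6)$ cost of the semidefinite program.

The condition $L\gtrsim RK$ is regarded as essentially optimal because it matches the number of unknowns [1], [6]. That argument concerns the recovery of the waveforms. In passive radar and source localization, often only the $2R$ real shift parameters are wanted. We ask how many samples these require.

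### A. Contributions and Related Work

Under the assumptions of Section III, which include $\log^{14}L\le K=o(L)$ and separated shifts, we prove the following.

1. For a Gaussian subspace and comparable energies, order $R\sqrt{K\log L}$ noise-free samples locate the sources. The waveform coefficients are arbitrary, but fixed independently of the subspace (Theorem 1).
2. The constant in this bound is optimal among all subspaces and estimators, in the minimax sense, at every noise level including zero (Theorem 2).
3. An isolated cluster of $m$ sources with nearly orthogonal waveforms can be resolved inside a resolution cell. The rate is minimax optimal over a stated range of signal strengths (Theorem 3).
4. For prime $L$ and separation $\log^2L/L$, sources well above the threshold are coarsely located in subquadratic time after preprocessing (Theorem 4).

The closest earlier result that we know is by Ramesh, Murthy and Tyagi [9]. They recover the common support of $K$ sparse vectors, each measured separately by its own independent random matrix. Their total number of measurements has the same square-root order, up to constants. Supports larger than the measurement dimension are also recovered from many snapshots in [10], [11]. Here there is one record, the shifts are continuous, and a single $L\times K$ matrix generates the whole dictionary. We also obtain exact constants and a converse for every subspace.

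Several tools are borrowed. Our statistic is a tapered matched subspace detector [14]. The form of the thresholds is familiar from selection problems with independent Gaussian noise [12], [13]. To show that they persist when the interference and the test vectors come from the same random matrix, we use Gaussian integration by parts in the manner of [15]. Theorem 3 uses moment comparison [16], [17]. Theorem 4 combines line restrictions of the ambiguity function [18] with sparse Fourier filtering [19]. No result of [1] or [2] is used.

### B. Paper Organization

Section II gives the model, Section III the results, and Section IV the estimator. Sections V–VII prove the theorems, and Section VIII concludes. Three lemmas are proved in the appendices.

### C. Notations

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. For $r=(\tau,f)\in[0,1)^2$, $|r|$ is the wrap-around maximum norm. The *integer grid* is $\{0,1/L,\dots,(L-1)/L\}^2$. The Wasserstein distance of order one is $W_1$. Positive constants $c,C$ may change from line to line, and subscripts show their dependence. The notation $\widetilde O$ hides powers of $\log L$.

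## II. The Localization Problem

Let $L=2N+1$, let $p,q$ range over $\{-N,\dots,N\}$, and let $\mathcal F$ be the unitary DFT matrix. The time-frequency shift by $r=(\tau,f)$ is the unitary matrix
$$\Pi(r)=\operatorname{diag}(e^{i2\pi pf})\,\mathcal F^H\operatorname{diag}(e^{-i2\pi q\tau})\,\mathcal F .$$
The sampled model of [1] is
$$y=\sum_{j=1}^n\Pi(r_j)Dx_j+\omega,\qquad \omega\sim\mathcal{CN}(0,\sigma^2I). \tag{1}$$
Here $D\in\mathbb C^{L\times K}$ is known and $\sigma\ge0$. In the notation of [1], $x_j=c_jh_j$ with $\|h_j\|=1$. The number $n$, the shifts $r_j$ and the coefficients $x_j$ are unknown, and together they form the *scene*. The energy of source $j$ is $E_j=\|x_j\|^2$.

An estimator maps $(D,y)$ to a finite list $\widehat{\mathcal R}$ of shifts. A source is *located* if a listed shift is within $1/L$ of it. The loss counts misses and false entries:
$$\mathrm{loss}=n+|\widehat{\mathcal R}|-2\,\#\{\text{located sources}\}.$$

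## III. Main Results

We let $L\to\infty$. All parameters may depend on $L$.

**Assumption 1** (Dimensions). We have $\log^{14}L\le K=o(L)$, $R\to\infty$ with $R\le L$, and $\Delta\to\infty$ with $\Delta\le\log^2L$. This assumption is in force throughout.

**Assumption 2** (Scene). The scene is deterministic and satisfies
$$|r_i-r_j|\ge\Delta/L\quad(i\ne j),\qquad E\le E_j\le e^{\sqrt\Delta}E,\qquad \sum_jE_j\le RE .$$

**Assumption 3** (Gaussian subspace). The entries of $D$ are i.i.d. $\mathcal{CN}(0,1/L)$.

**Assumption 4** (Arbitrary subspace). The matrix $D$ is deterministic or random. For some $\eta\to0$, it satisfies $\|D^HD-I\|\le\eta$ with probability at least $1-L^{-3}$.

The noise is independent of $D$. Estimators may use $E,R,\sigma,\Delta$. The *risk* of an estimator is the supremum of $\mathbb E[\mathrm{loss}]$ over the scenes in Assumption 2. The empty list has risk at most $R$.

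### Remarks on the Assumptions

Assumption 2 implies $n\le R$, and it includes every separated scene of at most $R$ sources with energy $E$. The directions $h_j$ are unrestricted and may coincide. The separation $\Delta$ may diverge arbitrarily slowly. If $\Delta=\log^2L$, the upper bound on $E_j$ is automatic.

Every subspace satisfies Assumption 4 once an orthonormal basis is chosen. The Gaussian matrix of Assumption 3 also satisfies it, because $K=o(L)$.

Define the power per sample and the signal-to-interference-plus-noise ratio by
$$\nu^2=\sigma^2+\frac{RE}{L},\qquad \rho=\frac{E}{\nu^2}.$$
For a tolerated number of errors $A\in[1,R]$, put
$$t_0=\sqrt{2\log(L^2/A)},\qquad t_1=\sqrt{2\log(R/A)},\qquad \rho^*(A)=\sqrt K\,(t_0+t_1).$$
Fix $\epsilon\in(0,1)$.

**Theorem 1.** *Under Assumption 3, if $\rho\ge(1+\epsilon)\rho^*(A)$, the estimator of Section IV has risk $o(A)$. It uses $\widetilde O(KL^2)$ arithmetic operations.*

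**Theorem 2.** *Under Assumption 4, if $\rho\le(1-\epsilon)\rho^*(A)$, every estimator has risk at least $(1-o(1))A$.*

To study accuracy, take $\Delta=\log^2L$ and fix an integer $m\ge1$ and a known point $r_0$. In place of Assumption 2, let $\mathcal C_m(\chi)$ be the class of scenes with total energy at most $RE$ and the following structure.

- A *cluster* of at most $m$ sources lies within $2/L$ of $r_0$. Its total energy is $E_c\ge E$, and $|h_i^Hh_j|\le\chi$ for distinct members. No separation is required among them.
- All other shifts are $\Delta/L$-separated and at distance at least $\Delta/(2L)$ from $r_0$.

The target is the probability measure
$$\mu=\sum_{j\in\text{cluster}}\frac{E_j}{E_c}\,\delta_{\xi_j},\qquad \xi_j=L(r_j-r_0)\in[-2,2]^2 .$$

**Theorem 3.**

*(a) Under Assumption 3, a polynomial-time estimator satisfies, on $\mathcal C_m(\chi)$,*
$$\mathbb E\,W_1(\hat\mu,\mu)\le C_m\Big(\frac{\sqrt{K+\rho}}{\rho}+\chi\Big)^{1/(2m-1)}.$$

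*(b) Under Assumption 4, if $\sqrt K\le\rho\le K/\log^5L$, every estimator satisfies*
$$\sup_{\mathcal C_m(\sqrt K/\rho)}\mathbb E\,W_1(\hat\mu,\mu)\ge c_m\Big(\frac{\sqrt K}{\rho}\Big)^{1/(2m-1)}.$$

**Theorem 4.** *Let Assumptions 2 and 3 hold with $L$ prime, $\Delta=\log^2L$ and $\rho\ge500\sqrt{K\log L}$. After $O(KL^2)$ operations on $D$ alone, a randomized algorithm does the following with probability $1-o(1)$. In $\widetilde O(L+KL^2/\rho^2)$ operations it returns a list that locates every source and has every entry within $\Delta/(4L)$ of a source.*

### Remarks on the Theorems

Without noise, $\rho=L/R$. Taking $A=R$ and $A=1$ gives the thresholds
$$L=R\sqrt{2K\log(L^2/R)}\qquad\text{and}\qquad L=R\sqrt{2K}\Big(\sqrt{2\log L}+\sqrt{\log R}\Big).$$
The first is for a vanishing fraction of errors, and the second is for a vanishing expected number of errors. For example, if $K\sim\sqrt L$, about $L^{3/4}/\sqrt{2.5\log L}$ sources can be located. Counting unknowns would allow only $L^{1/2}$.

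At these thresholds the waveforms cannot be estimated. Suppose that $R$ shifts are known and the $RK$ coefficients are i.i.d. Gaussian. Observing $y$ changes their covariance by a matrix of rank at most $L$. The minimum mean-squared error is therefore at least a fraction $1-L/(RK)=1-o(1)$ of their energy.

For $m=1$, Theorem 3 gives the localization error $\sqrt K/(\rho L)$ in the range of part (b). When $\Delta=\log^2L$, the point $r_0$ can be obtained by rounding an entry from Theorem 1 to the integer grid. For a located source this leaves at most 25 possibilities, so the bound in (a) changes only by a constant.

## IV. The Estimator

For sequences $a,b$ supported in $\{-N,\dots,N\}$, define
$$\Psi(a,b)=\operatorname{diag}(a)\,\mathcal F^H\operatorname{diag}(b)\,\mathcal F .$$
Every entry of $\mathcal F$ has modulus $L^{-1/2}$. Hence
$$\|\Psi(a,b)\|\le\|a\|_\infty\|b\|_\infty,\qquad \frac1L\operatorname{Tr}\big(\Psi(a,b)^H\Psi(a',b')\big)=\frac{(a^Ha')(b^Hb')}{L^2}. \tag{2}$$

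We use a taper to suppress sidelobes. Let $\ell=\lceil\sqrt\Delta\rceil$, and let $2h_0+1$ be the smallest odd integer that is at least $6L/\Delta$. Then $\ell h_0=o(L)$.

For an integer $N'\in[\ell h_0,L]$, the *taper of width $N'$* is the indicator of $\{-N',\dots,N'\}$ convolved $\ell$ times with the uniform distribution on $\{-h_0,\dots,h_0\}$. It takes values in $[0,1]$, equals one for $|p|\le N'-\ell h_0$, and vanishes for $|p|>N'+\ell h_0$. The kernel of a taper $w$ is the real function
$$\kappa(r)=\kappa_1(\tau)\kappa_1(f),\qquad \kappa_1(t)=\frac1L\sum_{p\in\mathbb Z}w_pe^{i2\pi pt}.$$

**Lemma 1.**

*(a) For every such taper, every $\Delta/L$-separated set $\{r_j\}$ and every $r$,*
$$\sum_{j:\,|r-r_j|\ge\Delta/(4L)}|\kappa(r-r_j)|\le Ce^{-\sqrt\Delta}.$$

*(b) For the width $N-\ell h_0$, we have $\kappa(r)\to1$ if $L|r|\to0$. Moreover, $|\kappa(r)|\ge4/\pi^2-o(1)$ for $|r|\le1/(2L)$, and $|\kappa(r)|\le1/\pi+o(1)$ for $|r|\ge1/L$.*

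*(c) Under Assumption 3, for $\Delta/L$-separated shifts,*
$$\mathbb E\Big\|\sum_j\Pi(r_j)Dx_j\Big\|^2\le(1+o(1))\sum_jE_j .$$

The proof is in Appendix A. For a matrix $\Psi$ with $\|\Psi\|\le1$, define
$$T_\Psi=\|D^H\Psi^Hy\|^2-\frac KL\|\Psi^Hy\|^2,\qquad M_\Psi=\frac1L\sum_j\operatorname{Tr}\big(\Psi^H\Pi(r_j)\big)x_j. \tag{3}$$
From now on, $w$ is the taper of width $N-\ell h_0$. Write $T(r)$ and $M(r)$ for (3) with
$$\Psi=\Psi\big((w_pe^{i2\pi pf})_p,\ (w_qe^{-i2\pi q\tau})_q\big).$$
By (2), $M(r)=\sum_j\kappa(r-r_j)x_j$.

The estimator evaluates $T$ on the grid of spacing $1/(JL)$, where $J=\lceil\log L\rceil$. It keeps the points at which
$$T(r)>\theta:=\Big(1-\frac\epsilon4\Big)\frac{t_0}{t_0+t_1}E .$$
It then repeatedly lists the remaining point with the largest value and deletes all points at distance less than $\Delta/(2L)$ from it.

For each Doppler value and each column of $D$, one FFT covers all delays. The cost is therefore $\widetilde O(KL^2)$.

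## V. Proof of Theorem 1

If $y$ were independent of $D$, then $T(r)$ would be a scaled, centered chi-square variable. The following lemma shows that the same moderate-deviation bound holds, with the same constant, when $y$ depends linearly on $D$.

**Lemma 2.** *Let $g_0,\dots,g_K$ be independent $\mathcal{CN}(0,I_L)$ vectors, and let $B_0,\dots,B_K$ be deterministic $L\times L$ matrices. Put*
$$u=\sum_{k=0}^KB_kg_k,\qquad S=\sum_{k=0}^KB_kB_k^H,\qquad \beta=(\operatorname{Tr}B_k)_{k=1}^K .$$
*Suppose that $\operatorname{Tr}S\le1$ and $\|S\|\le b\le1$. Then*
$$\sum_{k=1}^K|g_k^Hu|^2-K\|u\|^2=\|\beta\|^2+F+G,$$
*where $\mathbb EF^2\le CK$ and, for every $t\ge1$,*
$$\Pr\big[|G|>t\|\beta\|\big]\le Ce^{-ct},\qquad \Pr\big[|F|>t\sqrt{\lambda K}\big]\le4e^{-t^2/2},$$
*with $\lambda=1+Ct^6(\sqrt b+K^{-1/2})$.*

The proof is in Appendix B. To apply the lemma, suppose that $\mathbb E\|y\|^2\le L\bar\nu^2$. Let $g_k/\sqrt L$ be the columns of $D$, write $\omega=\sigma g_0$, and take $u=\Psi^Hy/(\sqrt L\bar\nu)$. Then $\operatorname{Tr}S\le1$ and $\beta=M_\Psi/\bar\nu$, so
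$$T_\Psi=\|M_\Psi\|^2+\bar\nu^2(F+G). \tag{4}$$
In particular,
$$\mathbb E\big|T_\Psi-\|M_\Psi\|^2\big|\le C\big(\bar\nu^2\sqrt K+\bar\nu\|M_\Psi\|\big). \tag{5}$$

**Proposition 1.** *Let Assumptions 2 and 3 hold, and let $\rho\ge\sqrt K$. There is $\zeta\to0$, independent of the scene, such that for every $r$ and $1\le t\le10\sqrt{\log L}$,*
$$\Pr\Big[\big|T(r)-\|M(r)\|^2\big|>\zeta\|M(r)\|^2+(1+\zeta)t\nu^2\sqrt K\Big]\le5e^{-t^2/2}.$$

*Proof.* Lemma 1(c) allows $\bar\nu=(1+o(1))\nu\ge\nu$. The covariance of $y$ is
$$\sigma^2I+\frac1L\sum_{i,j}(x_j^Hx_i)\,\Pi(r_i)\Pi(r_j)^H .$$
Its norm is at most $\sigma^2+(\sum_j\|x_j\|)^2/L\le R\nu^2$. We may therefore take
$$b=R/L\le1/\rho\le\log^{-7}L .$$
This gives $\lambda=1+O(\log^{-1/2}L)$ in Lemma 2.

Except with probability $Ce^{-c\log^2L}$, we also have
$$|G|\le\|\beta\|\log^2L\le\frac{\|\beta\|^2}{\log L}+\log^5L .$$
Since $\log^5L=o(\sqrt K)$, the claim follows from (4). ∎

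We now prove Theorem 1. Because $1\le A\le R\le L$,
$$t_0^2\ge2\log L,\qquad t_0\ge\sqrt2\,t_1 .$$
The hypothesis on $\rho$ gives
$$\theta\ge(1+\epsilon/2)\,t_0\nu^2\sqrt K,\qquad E-\theta\ge(t_1+\epsilon t_0/4)\,\nu^2\sqrt K. \tag{6}$$
Both $\theta$ and $E-\theta$ are at least $\epsilon E/8$, so terms of size $o(E)$ are negligible against them.

Let the *zone* $Z_j$ be the set of grid points at distance less than $\Delta/(4L)$ from $r_j$. Call a grid point *far* if it lies in no zone. By Lemma 1(a), sources at distance at least $\Delta/(4L)$ from $r$ contribute to $M(r)$ a vector of norm at most
$$Ce^{-\sqrt\Delta}\max_j\sqrt{E_j}\le Ce^{-\sqrt\Delta/2}\sqrt E=o(\sqrt E).$$

*Far points.* Here $\|M(r)\|^2=o(E)$. Proposition 1 with $t=(1+\epsilon/4)t_0$, together with (6), gives
$$\Pr[T(r)>\theta]\le5(A/L^2)L^{-\epsilon/2}.$$
There are $J^2L^2$ grid points. The expected number of far points above $\theta$ is therefore $o(A)$.

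*Zones.* Let $r_j^\circ$ be a grid point nearest to $r_j$. Call source $j$ *good* if both of the following hold:

- $T(r_j^\circ)>\theta$;
- $T(r_j^\circ)>T(r)$ for every $r\in Z_j$ with $|r-r_j|>1/L$.

Lemma 1(b) gives $\|M(r_j^\circ)\|^2=(1+o(1))E_j$. By (6) and Proposition 1, the first condition fails with probability at most $5e^{-(t_1+\epsilon t_0/8)^2/2}$.

At the points in the second condition, $\|M(r)\|^2\le(\pi^{-2}+o(1))E_j$. Apply Proposition 1 at these points and at $r_j^\circ$ with
$$t=0.44(t_0+t_1)\ge t_1+0.04t_0 .$$
Since $t\nu^2\sqrt K\le0.44E_j$, we get $T(r)<0.55E_j<T(r_j^\circ)$ at all of them, except with probability $CJ^2\Delta^2e^{-t^2/2}$.

Thus each source fails to be good with probability at most $(A/R)L^{-c_\epsilon}$. The expected number of such sources is $o(A)$.

*Counting errors.* Each zone has diameter less than $\Delta/(2L)$, and distinct zones are more than $\Delta/(2L)$ apart. So each zone contributes at most one entry, and an entry in one zone deletes nothing in another. A far entry deletes points from at most $C$ zones.

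If source $j$ is good and no far entry affects $Z_j$, then the entry from $Z_j$ is within $1/L$ of $r_j$. Hence
$$\mathrm{loss}\le2\,\#\{\text{sources that are not good}\}+C\,\#\{\text{far points above }\theta\}.$$
Taking expectations completes the proof. ∎

## VI. Proof of Theorem 2

The converse rests on the fact that randomly placed sources act as white noise, whatever the subspace.

**Lemma 3.** *Fix $D$ with $\|D^HD-I\|\le\eta\le1/2$, an integer $n\le L$, and $E'>0$. Let $r_1,\dots,r_n$ be independent and uniform on the integer grid. Put*
$$\Sigma=\sigma^2I+\frac{E'}K\sum_{j=1}^n\Pi(r_j)DD^H\Pi(r_j)^H,\qquad \nu_n^2=\sigma^2+(1-\eta)\frac{nE'}L .$$
*For $0<\delta<1$,*
$$\Pr\big[\Sigma\not\succeq(1-\delta)\nu_n^2I\big]\le L\exp\Big(-\frac{\delta^2K\nu_n^2}{3E'}\Big).$$
*For large $L$, the shifts are $\Delta/L$-separated from each other and from any one given point with probability at least $e^{-10\Delta^2}$.*

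The proof is in Appendix C. Consider an estimator with risk $\mathrm{Risk}\le A$, since otherwise there is nothing to prove.

*A random scene.* Set
$$\delta=1/\log L,\qquad E'=(1+\delta)E,\qquad n=\lfloor R/(1+3\delta)\rfloor=(1-o(1))R .$$
Draw $n$ uniform shifts from the integer grid, conditioned on $\Delta/L$-separation. Draw $x_j\sim\mathcal{CN}(0,E'I/K)$. The coefficients are independent of each other and of the shifts, and the whole scene is independent of $D$.

All energies lie in $[E,(1+3\delta)E]$, except with probability $2ne^{-cK\delta^2}=O(L^{-3})$. On this event the scene satisfies Assumption 2, with or without source 1.

*A test.* Let $H_1$ be this model, and let $H_0$ be the model with source 1 removed. Decide $H_1$ if the list has an entry within $1/L$ of $r_1$. Let $p_0$ and $p_1$ be the error probabilities under $H_0$ and $H_1$.

Under $H_0$, given the other shifts, $r_1$ is independent of the data and uniform on at least $L^2/2$ grid points. An entry within $1/L$ of one of these points is false, and it is within $1/L$ of at most nine of them. Under $H_1$ the sources are exchangeable. Therefore
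$$p_0\le\frac{18A}{L^2}+O(L^{-3}),\qquad p_1\le\frac{\mathrm{Risk}}n+O(L^{-3}). \tag{7}$$

*Reduction to a variance test.* Given $D$ and the shifts, $y$ is a centered Gaussian vector. Its covariance under $H_0$ is some $\Sigma_0$, and under $H_1$ it is
$$\Sigma_0+\frac{E'}K\,\Pi(r_1)DD^H\Pi(r_1)^H .$$
The hypothesis on $\rho$ gives $K/\rho\ge c\log^{6.5}L$. Apply Lemma 3 to sources $2,\dots,n$, and divide by the probability of separation. This shows that $\Sigma_0\succeq(1-o(1))\nu^2I$ and $\|D^HD-I\|\le\eta$, except with probability
$$L^{-3}+L\exp\big(-c\log^{4.5}L+10\log^4L\big)=O(L^{-3}).$$

On this event, whiten by $\Sigma_0$ and diagonalize. The coordinates become independent, with variance one under $H_0$. Under $H_1$, $K$ of them have variances $1+\gamma_k$ and the others are unchanged, where
$$0\le\gamma_k\le(1+o(1))\frac\rho K\le\gamma:=(1-\epsilon/2)\frac{t_0+t_1}{\sqrt K}.$$

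This experiment can be simulated from one observation of
$$z\sim\mathcal{CN}(0,I_K)\quad\text{versus}\quad z\sim\mathcal{CN}(0,(1+\gamma)I_K). \tag{8}$$
Indeed, draw $D$ and the shifts, whose joint law is the same under both hypotheses. Replace $z_k$ by $\sqrt{\gamma_k/\gamma}\,z_k+\sqrt{1-\gamma_k/\gamma}\,z_k'$, with fresh standard $z_k'$. Append independent standard coordinates and undo the whitening. Hence (8) admits a randomized test whose errors satisfy (7).

*The variance test.* The likelihood ratio in (8) increases with $\|z\|^2$. Let $Z$ have the law of $(\|z\|^2-K)/\sqrt K$ under the first hypothesis. It is a standardized sum of $K$ independent exponential variables. By Cramér's theorem [22], both of its tails are asymptotic to standard normal tails at arguments $o(K^{1/6})$. This range includes $O(\sqrt{\log L})$.

With $t=(1-\epsilon/4)t_0$, we get $\Pr[Z>t]\ge p_0$ for large $L$. The Neyman–Pearson lemma then gives
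$$p_1\ge\Pr\Big[Z\le\frac{t-\gamma\sqrt K}{1+\gamma}\Big]=\Pr\Big[Z\le\frac{\epsilon t_0/4-(1-\epsilon/2)t_1}{1+\gamma}\Big].$$
If $t_1\le\epsilon t_0/8$, this tends to one. Otherwise $t_1\to\infty$, and it is at least $\Pr[Z\le-(1-\epsilon/2)t_1]$, which eventually exceeds $e^{-t_1^2/2}=A/R$.

In both cases $p_1\ge(1-o(1))A/R$. By (7), $\mathrm{Risk}\ge(1-o(1))A$. ∎

## VII. Proofs of Theorems 3 and 4

### A. Proof of Theorem 3(a)

We use the following moment comparison. Suppose that two probability measures on $[-1,1]^2$ have at most $m$ atoms each, and that their moments of total degree at most $2m-1$ differ by at most $\varepsilon$. Then
$$W_1\le C_m\varepsilon^{1/(2m-1)}. \tag{9}$$
The one-dimensional statement is in [16]. It extends to the plane because, for such measures, $W_1$ is at most $C_m$ times the largest $W_1$ distance between one-dimensional projections [17].

Let $v$ be the taper of width $\lfloor N/4\rfloor-\ell h_0$, and let $\tilde\kappa$ be its kernel. For $|t|\le2/L$, all terms of $\sum_pv_p\cos(2\pi pt)$ are nonnegative, and those with $|p|\le N/8$ are at least $\cos(\pi/4)$. Thus $\psi(\xi)=\tilde\kappa(\xi/L)^2$ satisfies $c\le\psi\le1$ on $[-2,2]^2$. It is also $C$-Lipschitz there.

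Put $s=\lfloor L/(16m)\rfloor$ and $\varphi=2\pi s/L$. For $a\in\mathbb Z^2$ with $\|a\|_\infty\le2m-1$, define
$$\Psi_a=\Psi\big((v_{p-a_2s}e^{i2\pi pf_0})_p,\ (v_{q+a_1s}e^{-i2\pi q\tau_0})_q\big),$$
$$T_a=y^H\Psi_0\Big(DD^H-\frac KLI\Big)\Psi_a^Hy .$$
The shifted tapers remain inside $\{-N,\dots,N\}$. By (2) and Lemma 1(a),
$$\Big\|M_{\Psi_a}-\sum_{j\in\text{cluster}}\tilde\kappa(\xi_j/L)\,e^{i\varphi a\cdot\xi_j}x_j\Big\|\le CL^{-1}\sqrt{RE}\le C\nu .$$

Lemma 1(c), applied to the sources outside the cluster, gives $\mathbb E\|y\|^2\le C_mL\nu^2$. Apply (5) to the four matrices $(\Psi_0+i^l\Psi_a)/2$, $0\le l\le3$, and polarize. This gives
$$\mathbb E\big|T_a-M_{\Psi_0}^HM_{\Psi_a}\big|\le C_m\big(\nu^2\sqrt K+\nu\sqrt{E_c}\big).$$
The cross terms between distinct cluster members total at most $m\chi E_c$. Consequently,
$$\varepsilon:=\max_a\Big|\frac{T_a}{E_c}-\int\psi(\xi)e^{i\varphi a\cdot\xi}\,d\mu\Big|\quad\text{satisfies}\quad \mathbb E\varepsilon\le C_m\Big(\frac{\sqrt{K+\rho}}\rho+\chi\Big). \tag{10}$$

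The estimator minimizes $\max_a|T_a-\int\psi e^{i\varphi a\cdot\xi}d\Lambda|$ over nonnegative measures $\Lambda$ with at most $m$ atoms on a grid of spacing $1/L$ in $[-2,2]^2$. There are polynomially many supports, and each gives a convex problem of fixed size. An additive accuracy of $E/L$ suffices. Let $\hat\mu$ be the normalized minimizer, chosen arbitrarily if the minimizer is zero.

Comparing with $E_c\mu$ rounded to the grid, we find that the minimizer matches all these integrals of $E_c\mu$ within $E_c\varepsilon'$, where $\varepsilon'=2\varepsilon+C_m/L$. We claim that
$$W_1(\hat\mu,\mu)\le C_m(\varepsilon')^{1/(2m-1)}. \tag{11}$$
This is trivial unless $\varepsilon'$ is below a small constant. In that case, the normalizations of $\psi\hat\mu$ and $\psi\mu$ have trigonometric moments within $C\varepsilon'$.

Push both measures forward by the bi-Lipschitz map $\xi\mapsto(\sin\varphi\xi^{(1)},\sin\varphi\xi^{(2)})$. Their polynomial moments up to degree $2m-1$ are then within $C_m\varepsilon'$, so (9) applies. By Kantorovich duality, undoing the map, multiplying by the bounded Lipschitz function $1/\psi$ and renormalizing enlarge $W_1$ by at most a factor $C_m$. This proves (11).

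Since $1/L\le\rho^{-1/2}$, the result follows from (10), (11) and Jensen's inequality. ∎

### B. Proof of Theorem 3(b)

Let $d=c_m(\sqrt K/\rho)^{1/(2m-1)}$ with $c_m\le1/m$. Consider the points $(ld,0)$, $0\le l\le2m-1$, with weights
$$\pi_l=2^{-(2m-2)}\binom{2m-1}{l}.$$
The even indices give a probability measure $\mu_0$, and the odd indices give $\mu_1$. Each has $m$ atoms, and $W_1(\mu_0,\mu_1)\ge d$.

Under hypothesis $i\in\{0,1\}$, place the cluster at the atoms of $\mu_i$, with independent coefficients $\mathcal{CN}(0,2E\pi_lI/K)$. Under both hypotheses, add $\lfloor R/2\rfloor$ background sources with coefficients $\mathcal{CN}(0,EI/K)$. Their shifts are uniform on the integer grid, conditioned on separation from each other and from $r_0$.

The energies concentrate, the coherence within the cluster is $O(K^{-1/2})$ in probability, and $K/\rho\to\infty$. So with probability $1-o(1)$, the scene lies in $\mathcal C_m(\sqrt K/\rho)$ and $W_1(\mu,\mu_i)\le d/8$.

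Let $\Sigma_0,\Sigma_1$ be the covariances of $y$ given $D$ and the background shifts. Since $K/\rho\ge\log^5L$, Lemma 3 with $\delta=1/4$ shows that both dominate $\nu^2I/3$ with probability $1-o(1)$.

Their difference is a multiple of a finite difference of order $2m-1$ in the delay. Remove the common modulation and pass to the DFT basis. The finite difference multiplies entry $(q,q')$ of $\mathcal FDD^H\mathcal F^H$ by a factor of modulus
$$|1-e^{-i2\pi(q-q')d/L}|^{2m-1}\le(2\pi d)^{2m-1}.$$
Hence $\|\Sigma_0-\Sigma_1\|_F\le C_md^{2m-1}E/\sqrt K$. The sum of the two Kullback–Leibler divergences is
$$\operatorname{Tr}\big[\Sigma_1^{-1}(\Sigma_0-\Sigma_1)\Sigma_0^{-1}(\Sigma_0-\Sigma_1)\big]\le C_md^{4m-2}\rho^2/K\le1/8$$
when $c_m$ is small enough.

By Pinsker's inequality, the two laws of $(D,y)$ are within total variation $1/4+o(1)$. Under one of the hypotheses, $W_1(\hat\mu,\mu_i)\ge d/2$ therefore has probability at least $3/8-o(1)$. With the same probability, up to $o(1)$, the scene is admissible and $W_1(\hat\mu,\mu)\ge3d/8$. ∎

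### C. Proof of Theorem 4

Identify the integer grid with $\mathbb Z_L^2$. Call a grid point *exceptional* if it is within $\Delta/(4L)$ of a source. There are at most $R\Delta^2\le L\Delta^2/\rho=o(L)$ such points.

Apply Lemma 1 and Proposition 1 with $t=3\sqrt{\log L}$. With probability $1-o(1)$, both of the following hold:

- $|T|\le\theta_0:=4\nu^2\sqrt{K\log L}$ at all nonexceptional points;
- $T\ge E/7$ at a nearest grid point of every source, which we call its *peak*.

The second statement uses $(2/\pi)^4-4/500>1/7$. We condition on this event.

*Fourier coefficients of $T$.* Put
$$\tilde y=\operatorname{diag}(w)y,\qquad \Omega=\mathcal F^H\operatorname{diag}(w)\mathcal F,\qquad Q=\Omega\Big(DD^H-\frac KLI\Big)\Omega .$$
Then $T(r)=\tilde y^H\Pi(r)Q\Pi(r)^H\tilde y$. The matrices $\Pi(u)$, $u\in\mathbb Z_L^2$, form an orthogonal basis. The preprocessing computes the coefficients of $Q=\sum_u\hat Q(u)\Pi(u)$, using one FFT for each cyclic diagonal of $Q$.

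With $[r,u]=r_2u_1-r_1u_2$, the commutation relation of the shifts gives
$$T(r)=\sum_u\hat Q(u)\,\alpha(u)\,e^{i2\pi[r,u]/L},\qquad \alpha(u)=\tilde y^H\Pi(u)\tilde y. \tag{12}$$
The values of $\alpha$ on any affine line cost $O(L\log L)$ operations, as in [18]. For constant $u_1$ they form a DFT. On other lines, the identity $2pu_1=p^2+u_1^2-(p-u_1)^2$ turns them into a cyclic correlation.

Fix a direction $e$, choose $e'$ with $[e,e']=1$, and write $T_s(t)=T(se'+te)$. Let
$$\hat T_s(k)=\frac1L\sum_tT_s(t)e^{-i2\pi kt/L}.$$
By (12), $\hat T_s(k)$ involves only the line $[e,u]=k$. For a fixed $k$, it can therefore be computed for all $s$ in $O(L\log L)$ operations.

*Marking lines.* Let $B=\lceil10^4L\theta_0^2/E^2\rceil$, which is at most $L$. Draw $k_0$ uniformly from $\mathbb Z_L$. For all $s$ and all $t\in\{0,L/B,\dots,(B-1)L/B\}$, compute
$$Y_s(t)=\frac LB\sum_{k=0}^{B-1}\hat T_s(k_0+k)e^{i2\pi kt/L}=\sum_{t'\in\mathbb Z_L}T_s(t')e^{-i2\pi k_0t'/L}\phi(t-t'),$$
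where $\phi(t)=B^{-1}\sum_{k<B}e^{i2\pi kt/L}$. This costs $O(BL\log L)$ operations.

We have $\sum_{t'}|\phi(t-t')|^2=L/B$. The contribution of the nonexceptional points therefore has mean square at most $\theta_0^2L/B\le E^2/10^4$. It is smaller than $E/25$ with probability at least $0.9$.

Also, $|\phi(t)|\ge2/\pi$ for $|t|\le L/(2B)$. So a peak contributes more than $2E/25$ at the nearest sampled $t$.

Repeat with $C\log L$ independent values of $k_0$. Mark line $s$ if, for some $t$, the median of $|Y_s(t)|$ exceeds $E/25$. By Hoeffding's inequality and a union bound, the following holds with probability $1-O(L^{-1})$. No line without exceptional points is marked, and every line whose only exceptional point is a peak is marked.

*Intersecting lines.* Do this for $C\log L$ directions, drawn independently and uniformly from the $L+1$ possibilities. They are distinct with probability $1-o(1)$. Form all intersections of marked lines from two different directions. Return those that lie on marked lines in more than half of the directions.

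A random line through a given point contains another exceptional point with probability at most $R\Delta^2/L=o(1)$. With probability $1-o(1)$, this happens in fewer than one third of the directions, simultaneously for all points. Every peak is then returned, and no nonexceptional point is.

There are $\widetilde O(R^2)$ intersections to check, and $R\le L/\rho$. The total cost is $\widetilde O(BL+R^2)=\widetilde O(L+KL^2/\rho^2)$. ∎

## VIII. Conclusions

For $\log^{14}L\le K=o(L)$ and separated noise-free sources of comparable energy, locating the shifts takes order $R\sqrt{K\log L}$ samples, although the model has more than $RK$ unknowns. We found the exact minimax thresholds, with and without noise, and showed that a Gaussian subspace attains them. We also bounded the localization error from both sides and gave a fast algorithm for coarse localization.

Three questions remain open. Our optimality is minimax over energy profiles, and cancellation should do better when a few sources carry most of the energy. We do not know the sharp constants at a fixed separation. Finally, the exponent 14 comes from the proof and is unlikely to be necessary.

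## Appendix A: Proof of Lemma 1

(a) With $H=2h_0+1$,
$$\kappa_1(t)=\frac{\sin(\pi(2N'+1)t)}{L\sin\pi t}\Big(\frac{\sin\pi Ht}{H\sin\pi t}\Big)^\ell .$$
The first factor has modulus at most 3, and $|\sin\pi t|\ge2|t|$ for $|t|\le1/2$. Thus
$$|\kappa(r)|\le9\cdot3^{-\ell}\Big(\frac{\Delta}{4L|r|}\Big)^\ell .$$
At most $C4^i$ separated points lie within $2^i\Delta/(4L)$ of $r$. Summing over dyadic shells proves (a), since $\ell\ge3$ for large $L$.

(b) This taper differs from the indicator of $\{-N,\dots,N\}$ in $o(L)$ entries. Hence $\kappa_1$ is uniformly within $o(1)$ of $\sin(\pi Lt)/(L\sin\pi t)$, and the three claims follow.

(c) By (2), the expectation equals
$$\frac1{L^2}\sum_{p,q=-N}^N\Big\|\sum_jx_je^{i2\pi(pf_j-q\tau_j)}\Big\|^2 .$$
The taper of width $N+\ell h_0$ dominates the indicator of the summation range. If $\kappa^+$ is its kernel, the expression is at most
$$\sum_{i,j}\kappa^+(r_i-r_j)\,x_i^Hx_j\le\big(\kappa^+(0)+Ce^{-\sqrt\Delta}\big)\sum_jE_j .$$
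Here we used (a) and $2|x_i^Hx_j|\le E_i+E_j$. Finally, $\kappa^+(0)=1+o(1)$. ∎

## Appendix B: Proof of Lemma 2

Polynomials below are in the coordinates $g_{pk}$ and their conjugates. Let $\partial_{pk}$ be the Wirtinger derivative in $g_{pk}$, so that $\partial_{pk}\bar u=0$.

We use two standard facts about a Gaussian polynomial $P$ of degree at most $d$ [20]:
$$(\mathbb E|P|^q)^{1/q}\le C_dq^{d/2}\,\math[]{}\mathbb E|P|\quad(q\ge1),\qquad \sum_{p,k}\mathbb E|\partial_{pk}P|^2\le d\,\mathbb E|P|^2. \tag{13}$$
The first is hypercontractivity, and the second follows from the Hermite expansion.

For an array $V=(V_{pk})$ of polynomials of degree at most $d$, define
$$\mathcal I(V)=\sum_{p,k}\big(\bar g_{pk}V_{pk}-\partial_{pk}V_{pk}\big).$$
Then
$$\mathbb E[\mathcal I(V)P]=\mathbb E\sum_{p,k}V_{pk}\partial_{pk}P,\qquad \mathbb E|\mathcal I(V)|^2\le(d+1)\,\mathbb E\|V\|_F^2. \tag{14}$$
The identity is Gaussian integration by parts. For the inequality, take $P=\overline{\mathcal I(V)}$ and use Cauchy–Schwarz and (13).

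In the rest of the proof, $k$ and $l$ range over $1,\dots,K$, and column 0 of every array is zero.

*Step 1: The decomposition.* Put
$$z_k=g_k^Hu-\beta_k,\qquad F=\|z\|^2-K\|u\|^2,\qquad G=2\operatorname{Re}(\beta^Hz).$$
This gives the decomposition in the lemma. With $\nabla_k=\sum_pu_p\partial_{pk}$, direct differentiation gives
$$\nabla_k\bar z_l=\delta_{kl}\|u\|^2,\qquad \nabla_kz_l=g_l^HB_ku,\qquad \nabla_k\|u\|^2=u^HB_ku. \tag{15}$$

The variable $z_k$ is $\mathcal I$ of the array with $u$ in column $k$ and zeros elsewhere. Hence
$$\mathbb E[z_k\bar z_l]=\delta_{kl}\operatorname{Tr}S. \tag{16}$$
It follows that $\mathbb EG^2\le4\|\beta\|^2$. Since $G$ has degree two, (13) gives its tail bound.

By (15), $F=\mathcal I(V)$, where column $k$ of $V$ is $\bar z_ku$. By (14), Cauchy–Schwarz and (13),
$$\mathbb EF^2\le4\,\mathbb E\big[\|z\|^2\|u\|^2\big]\le CK .$$
For every integer $q\ge1$, (14) also gives
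$$\mathbb EF^{2q}=(2q-1)\,\mathbb E\big[\Gamma F^{2q-2}\big],\qquad \Gamma=\sum_k\bar z_k\nabla_kF. \tag{17}$$
Set $v=\sum_k\bar z_kB_ku$. Using (15) again,
$$\Gamma=K\|u\|^4+F\|u\|^2+\sum_l\bar z_l\,g_l^Hv-K\,u^Hv. \tag{18}$$

*Step 2: The vector $v$ is small.* The coordinate $\bar v_p$ is $\mathcal I$ of the array whose column $k$ is $\overline{(B_ku)_p}\,u$. Let $W=\sum_kB_k^HB_k$, so that $\operatorname{Tr}W\le1$. By (14) and the Gaussian fourth-moment formula,
$$\mathbb E\|v\|^2\le3\,\mathbb E\big[\|u\|^2\,u^HWu\big]=3\big(\operatorname{Tr}S\operatorname{Tr}(SW)+\operatorname{Tr}(S^2W)\big)\le6b. \tag{19}$$

Next, $g_l^Hv$ equals $\mathcal I$ of the array with $v$ in column $l$, plus
$$\sum_p\partial_{pl}v_p=u^HB_lu+\sum_k\bar z_k\operatorname{Tr}(B_kB_l).$$
The first term on the right satisfies $\sum_l|u^HB_lu|^2\le\|u\|^4$. For the second, (16) gives
$$\sum_l\mathbb E\Big|\sum_k\bar z_k\operatorname{Tr}(B_kB_l)\Big|^2\le\sum_{k,l}\|B_k\|_F^2\|B_l\|_F^2\le1 .$$
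Together with (14) and (19), this yields
$$\sum_l\mathbb E|g_l^Hv|^2\le C(Kb+1). \tag{20}$$

*Step 3: The variable $\Gamma$ is nearly constant.* We have $\operatorname{Var}\|u\|^2=\operatorname{Tr}S^2\le b$. Apply Cauchy–Schwarz to each term of (18), using (16), (19) and (20). This gives
$$\mathbb E\big|\Gamma-K(\operatorname{Tr}S)^2\big|\le C\big(K\sqrt b+\sqrt K\big).$$
The polynomial $\Gamma$ has degree at most six. By (13), for $1\le q\le t^2/2$,
$$\Big(\mathbb E\big|\Gamma-K(\operatorname{Tr}S)^2\big|^q\Big)^{1/q}\le K\varepsilon,\qquad \varepsilon=Ct^6\big(\sqrt b+K^{-1/2}\big).$$

*Step 4: Gaussian moments.* Put $a_q=\mathbb EF^{2q}/K^q$. Equation (17) and Hölder's inequality give
$$a_q\le(2q-1)\big(a_{q-1}+\varepsilon a_q^{1-1/q}\big). \tag{21}$$
Let $\lambda=1+6\varepsilon$. We show by induction that $a_q\le(2q-1)!!\,\lambda^q$ for $q\le t^2/2$, starting from $a_0=1$.

Suppose that the bound holds at $q-1$ and fails at $q$. Divide (21) by $a_q$, and use $((2q-1)!!)^{1/q}\ge q/e$. This gives $1\le(1+2e\varepsilon)/\lambda<1$, a contradiction.

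Finally, take $q=\lfloor t^2/2\rfloor$. If $q=0$, the claimed probability bound exceeds one. Otherwise, Markov's inequality and $(2q-1)!!\le\sqrt2(2q/e)^q$ give
$$\Pr\big[|F|>t\sqrt{\lambda K}\big]\le\sqrt2\,e^{-q}\le4e^{-t^2/2}.\qquad∎$$

## Appendix C: Proof of Lemma 3

Averaging a matrix over the integer modulations keeps only its diagonal. Averaging over the integer delays makes that diagonal constant. Therefore
$$\mathbb E\big[\Pi(r_j)DD^H\Pi(r_j)^H\big]=\frac{\|D\|_F^2}{L}I,$$
and $\mathbb E\Sigma\succeq\nu_n^2I$.

The matrix Chernoff inequality [21] concerns a sum of independent positive semidefinite $L\times L$ matrices, each of norm at most $U$. If the mean of the sum dominates $aI$, then its least eigenvalue is below $(1-\delta)a$ with probability at most $Le^{-\delta^2a/(2U)}$. Apply it with $U=3E'/(2K)$, after splitting $\sigma^2I$ into deterministic terms of norm at most $U$. This proves the first claim.

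For the second claim, each earlier shift, and the given point, excludes at most $9\Delta^2$ grid points from the next draw. Since $n\le L$, all draws are admissible with probability at least $(1-9\Delta^2/L)^L\ge e^{-10\Delta^2}$ for large $L$. ∎
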